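# Sharp Token Growth in Deep Selective State Space Models: Logarithmic in Depth, Quasi-Polynomial in Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state space models such as Mamba have many layers and are run on long sequences, so the size of a token should be understood in terms of both its depth $t$ and its position $l$. Vo, Pham, Tong and Nguyen divided the one-channel continuous-depth dynamics into three scenarios. In the slow-divergence scenario they obtained the bound $O((\ln t)^l)$, for shared weights and for ordered, sufficiently large inputs. We prove that the true order is $\ln t$ for every token. No ordering or largeness is needed. Under a sign condition that for one channel is the scenario itself, the result holds for any number of channels and for layer-dependent weights.

We then determine the dependence on the sequence length $L$. With shared weights, the worst-case size of a token at large depth is $\exp(\Theta(\ln^2L))\ln t$. For one channel with decay parameter $a\le16$, we find the exact constant in the exponent at every depth. In particular, there is an explicit critical depth at which the worst case changes from bounded to superpolynomial in $L$. We also obtain exact rates in the other two one-channel scenarios.

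## 1 Introduction

State space models process a sequence by a linear recurrence, at a cost proportional to its length. In Mamba (Gu & Dao, 2024), the coefficients of the recurrence depend on the input. Each token thus decides how much to write into the hidden state and how much of the past to erase. This selection mechanism makes a stack of layers strongly nonlinear.

Vo et al. (2025) studied such stacks by treating depth as a continuous time. With one channel, they showed that tokens converge to zero, diverge slowly, or blow up in finite time. Their Theorem 4.3 gives the rate $x_l(t)=O((\ln t)^l)$ for slow divergence, under the additional hypothesis
$$S_\Delta x_L(0)\le\dots\le S_\Delta x_1(0)\le-2.12. \tag{1}$$
This leaves open the true rate, the behavior of general prompts, and the size of tokens far along a long sequence. We address all three questions, and we allow several channels.

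### 1.1 Background: the S6 layer

An S6 layer maps tokens $x_1,\dots,x_L\in\mathbb R^D$ to $y_1,\dots,y_L\in\mathbb R^D$. Starting from $h_{d0}=0$, channel $d$ computes
$$h_{dl}=e^{-a_d\Delta_d(x_l)}h_{d,l-1}+\Delta_d(x_l)\,x_{dl}\,S_Bx_l,\qquad y_{dl}=(S_Cx_l)^\top h_{dl},$$
with step size $\Delta_d(u)=\ln(1+e^{(S_\Delta u)_d})$. The parameters are $a_d>0$, $S_\Delta\in\mathbb R^{D\times D}$ and $S_B,S_C\in\mathbb R^{N\times D}$. We write $W=S_C^\top S_B$ for the input-output matrix.

### 1.2 Contribution

1. **Depth.** Under the sign condition (S) of Section 3, every token has order exactly $\ln t$, for any $D$ and without weight sharing (Theorem 4.1). For one channel with shared weights, we determine the tokens up to $o(1)$ and find the asymptotics of every hidden attention score (Theorem 4.3).
2. **Length.** The factor in front of $\ln t$ is at most $\exp(C\ln^2(l+1))$. This order is attained for every choice of shared weights with the signs in (S) (Theorem 4.2). For one channel we find the leading constant in the exponent, under a condition that holds whenever $a\le16$ (Theorem 4.4).
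3. **The other scenarios.** For one channel we give the exact rate of convergence to zero and the exact rate of the first token to blow up (Proposition 4.5).

**Organization.** Section 2 reviews earlier work and Section 3 defines the dynamics. Section 4 states the results and explains their mechanism. Section 5 discusses limitations. All proofs are in Appendix A.

**Notation.** We use $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the induced matrix norm. Inequalities between vectors or matrices are entrywise. We put $\Lambda(t)=\ln(e+t)$.

## 2 Related Work

The continuous-depth view of residual networks (Chen et al., 2018) was applied to self-attention by Geshkovski et al. (2023). Ali et al. (2024) wrote the S6 layer in terms of hidden attention scores. Vo et al. (2025) combined these two ideas to obtain the system studied here. To our knowledge, their $O((\ln t)^l)$ is the best previous bound for slow divergence.

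Later work has concentrated on normalized tokens. Nguyen et al. (2026) prove attraction to the first token on the sphere, for step sizes shared between channels and for parameters that are constant or converge exponentially. Cheng et al. (2026) give finite-depth attraction bounds for a discrete spherical model with layer-dependent weights. Chang et al. (2026) derive a Volterra limit for long sequences in a spherical model of Mamba-3 with step sizes frozen over depth. Token norms are fixed in all three settings, so these results do not address growth.

Some of our tools have precedents. Nguyen et al. use positivity of interactions and exit-time arguments. Cheng et al. also impose a positivity condition, and our matrix $G_l$ is a channel-wise relative of their context matrix. Lemma A.2 is an elementary comparison for positive matrices in the spirit of Birkhoff (1957). The estimates that are uniform in $L$ rest on two further arguments: a count of the tokens that remain small, and the construction of a front that travels backwards through the prompt.

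## 3 Selective State Space Dynamics

### 3.1 The continuous-time limit

Eliminating the hidden states and adding a skip connection leads to the system of Vo et al.:
$$\dot x_{dl}=\sum_{j=1}^lP_{dlj}\,x_{dj},\qquad P_{dlj}=(x_l^\top Wx_j)\,\Delta_d(x_j)\exp\Big(-a_d\sum_{k=j+1}^l\Delta_d(x_k)\Big). \tag{2}$$
We allow $W$, $S_\Delta$ and $a_d$ to be piecewise continuous functions of $t$. If they are constant, we say that the weights are *shared*.

For $D=1$ and shared weights, write $\mu=W$ and suppose that no initial token is zero. The three scenarios are:

- convergence, if $\mu<0$;
- slow divergence, if $\mu>0$ and $S_\Delta x_l(0)<0$ for all $l$;
- fast divergence, if $\mu>0$ and $S_\Delta x_l(0)>0$ for some $l$.

### 3.2 Slow divergence with several channels

**Condition (S).** There is $K\ge1$ such that all $a_d(t)$, and all entries of $W(t)$, of $-S_\Delta(t)$ and of the initial tokens, lie in $[1/K,K]$.

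If $\Sigma$ is a diagonal matrix of signs, then (2) is invariant under $(x_l,W,S_\Delta)\mapsto(\Sigma x_l,\Sigma W\Sigma,S_\Delta\Sigma)$. Our results therefore transfer to every orthant. For $D=1$ and shared weights, (S) is exactly the slow-divergence scenario, up to this symmetry. For $D>1$, each channel keeps its own step size and decay, and $W$ need not be symmetric, definite or invertible.

In the one-channel slow-divergence scenario, replacing $x_l$ by $-S_\Delta x_l$ and $t$ by $\mu t/S_\Delta^2$ gives $\mu=1$ and $S_\Delta=-1$. With $\delta(y)=\ln(1+e^{-y})$, the system becomes
$$\dot x_l=r_lx_l,\qquad r_l=x_l^2\delta(x_l)+e^{-a\delta(x_l)}r_{l-1},\qquad r_0=0,\qquad x_l(0)>0. \tag{3}$$

## 4 Growth of Tokens in Mamba

Table 1 compares the results for slow divergence.

| | Vo et al. (2025), Theorem 4.3 | This paper |
|---|---|---|
| Channels | $D=1$ | any $D$, under (S) |
| One-channel prompts | those satisfying (1) | all prompts of the scenario |
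| Token $l$ | $O((\ln t)^l)$ | $\Theta(\ln t)$, also without weight sharing |
| Worst case in $L$ | no uniform statement | $\exp(\Theta(\ln^2L))\ln t$ |
| Hidden attention | tends to $0$ | polynomial decay; exact asymptotics for (3) |

*Table 1: Results on slow divergence.*

### 4.1 Slow divergence in every dimension

**Theorem 4.1 (Logarithmic growth).** *Assume (S). The solution of (2) exists for all $t\ge0$. There are constants $C$ and $t_*$, depending only on $K$ and $D$, such that the following hold for all $L$ and all $j\le l\le L$.*

1. *For $t\ge0$,*
$$C^{-1}\Lambda(t)\le|x_l(t)|\le e^{C\ln^2(l+1)}\Lambda(t).$$
2. *For $t\ge s\ge t_*$,*
$$C^{-1}\frac{|x_l(s)|}{\Lambda(s)}\le\frac{|x_l(t)|}{\Lambda(t)}\le C\frac{|x_l(s)|}{\Lambda(s)}.$$
3. *For $t\ge t_*$ and $R>0$, at most $e^{CR}$ tokens have norm less than $R\Lambda(t)$.*
4. *For $t\ge0$ and every $d$, we have $0<P_{dlj}(t)\le e^{C\ln^2(l+1)}(e+t)^{-1/C}$.*

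The proof is in Appendix A.1 and A.2. A large token has a very small step size, so it neither writes to the state nor erases it. A long run of small tokens, in contrast, drives rapid growth of its own last members. After a depth independent of $L$, only boundedly many small tokens remain. Every other token then follows the nearest of these before it, up to a constant factor.

**Remark 1 (Relative sizes of tokens).** The bound $O((\ln t)^l)$ suggests that the order of growth increases with position. Part 1 shows that it does not. By part 2, the relative sizes of the tokens are settled at depth $t_*$, up to a factor independent of $L$. By part 3, all but $\sqrt L$ tokens of every admissible prompt then have norm at least $c\ln L\cdot\Lambda(t)$.

To describe the worst case, fix $0<m<M$ and put
$$X_L(t)=\sup\big\{|x_L(t)|:\ x_1(0),\dots,x_L(0)\in[m,M]^D\big\}.$$

**Theorem 4.2 (Quasi-polynomial growth in length).** *Let the weights be shared, with all entries of $W$ positive and all entries of $S_\Delta$ negative. There are $c,C,T_0>0$ such that, for all large $L$ and all $t\ge T_0$,*
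$$e^{c\ln^2L}\Lambda(t)\le X_L(t)\le e^{C\ln^2L}\Lambda(t).$$
*For each $L$, a single prompt that is increasing in $l$ attains the lower bound for all these $t$.*

The proof is in Appendix A.3. Inside a long, slowly varying prompt, each token follows a cubic equation that would blow up in finite time. It does so until its size is of order $\ln L$, when the memory of the recurrence becomes as long as the prompt. In an increasing prompt, later tokens reach this size first, so a front moves from the end of the prompt towards its beginning. The front grows at a relative rate of order $\ln^2L$. The larger tokens that follow it in the sequence pass this rate on to token $L$, for a length of time independent of $L$.

### 4.2 Slow divergence in one dimension: exact constants

**Theorem 4.3 (Exact asymptotics in depth).** *For every solution of (3) there are constants $c_1=1$ and $c_2,\dots,c_L\in(1,\infty)$ such that, as $t\to\infty$,*
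$$x_l(t)=c_l(\ln t+3\ln\ln t)+o(1),\qquad P_{lj}(t)\sim c_lc_j\,t^{-c_j}(\ln t)^{2-3c_j}\quad(j\le l).$$

**Remark 2 (The first column).** We obtain $P_{l1}\sim c_l/(t\ln t)$, while every other column is smaller by a power of $t$. Vo et al. observed the dominance of the first column numerically in their Figure 2.

The constant governing the length is expressed through
$$\phi(y)=\frac{y^2\delta(y)}{1-e^{-a\delta(y)}},\qquad T(y)=\int_y^\infty\frac{du}{u\,\phi(u)}.$$
Here $T(y)$ is the blow-up time of $\dot Y=Y\phi(Y)$ with $Y(0)=y$. Let $\beta(t)$ be the length of $[0,t]\cap[T(M),T(m)]$.

**Theorem 4.4 (Exact exponent in length).** *Consider (3), and assume that $\phi$ is nondecreasing on $[m,\infty)$. This holds for every $m$ if $a\le16$, and for every $a$ if $m$ is large enough. Then, uniformly in $t\ge0$,*
$$\lim_{L\to\infty}\frac1{\ln^2L}\ln\frac{X_L(t)}{\Lambda(t)}=\frac{\beta(t)}a.$$
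*Moreover, $\sup_LX_L(t)<\infty$ for $t<T(M)$. The constants of Theorem 4.3 satisfy*
$$\sup_{\mathbf x(0)\in[m,M]^L}c_L=e^{(\kappa+o(1))\ln^2L},\qquad\kappa=\frac1a\int_m^M\frac{1-(1+e^{-u})^{-a}}{u^3\ln(1+e^{-u})}\,du.$$
*The lower bounds in both asymptotic formulas hold without the assumption on $\phi$.*

Theorems 4.3 and 4.4 are proved in Appendix A.4.

**Remark 3 (A critical depth).** Before depth $T(M)$, tokens are bounded independently of $L$. At any greater depth, no polynomial in $L$ bounds them. For $m\ge2.12$, the prompts that show this satisfy (1). Softmax attention has no such transition. Its velocities are convex combinations of the vectors $Vx_j$, where $V$ is the value matrix, so the largest token grows by at most $e^{\|V\|t}$ at every length.

### 4.3 Convergence and fast divergence

**Proposition 4.5 (Exact rates in the other scenarios).** *Let $D=1$, with shared weights and nonzero initial tokens.*

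1. *If $\mu<0$, then as $t\to\infty$,*
$$t\,x_1(t)^2\to\frac1{2|\mu|\ln2},\qquad t\,x_l(t)^2\to\frac{1-2^{-a}}{2|\mu|\ln2}\quad(l\ge2).$$
2. *In the fast-divergence scenario, let $T_{\max}<\infty$ be the maximal time of existence, and let $k$ be the smallest index of an unbounded token. As $t\uparrow T_{\max}$, we have $|x_l(t)|\to\infty$ for every $l\ge k$, and*
$$|x_k(t)|\sim\big(3\mu|S_\Delta|(T_{\max}-t)\big)^{-1/3},\qquad P_{kk}\sim\frac1{3(T_{\max}-t)},\qquad P_{kj}\to0\quad(j<k).$$

The proof is in Appendix A.5. Part 1 shows that the rate $O(t^{-1/2})$ in Theorem 4.1 of Vo et al. is attained. Part 2 corrects the last assertion of their Theorem 4.4, according to which the whole row of an exploding token diverges.

## 5 Concluding Remarks

In slow divergence, every token has order $\ln t$. Position affects the prefactor, which in the worst case is quasi-polynomial in the length and is acquired within bounded depth.

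For $D>1$ our results require the sign condition (S), and they do not classify arbitrary weights. The exact constant in Theorem 4.4 needs monotonicity of $\phi$; without it we have the lower bound and the correct order of the exponent. We have not determined the prefactor for random prompts. Finally, system (2) omits normalization and the other token-wise parts of a Mamba block, and we make no empirical claim about trained networks.

## References

- A. Ali, I. Zimerman and L. Wolf. The hidden attention of Mamba models. arXiv:2403.01590, 2024.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85:219–227, 1957.
- M.-C. Chang, T. Y. Tsai, D. Wertheimer, F. X.-F. Ye and A. Yu. Rethinking Mamba-3 integration rules. arXiv:2611.39862, 2026.
- R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
- A. Cheng, A. Eslamian, J. Cheng, M. Zargham and Q. Cheng. Finite-depth analysis and simple training-free tangent-step control for Mamba. arXiv:2612.49810, 2026.
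- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.
- A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. *COLM*, 2024.
- T. T. Nguyen, M.-K. Nguyen-Nhat, D.-T. Pham, H.-S. Do, T. M. Nguyen and T. N. Vo. First-token attraction in Mamba dynamics. arXiv:2611.08303, 2026.
- T. N. Vo, D.-T. Pham, X. T. Tong and T. M. Nguyen. Demystifying the token dynamics of deep selective state space models. *ICLR*, 2025. arXiv:2410.03292.

## Appendix A: Proofs

### A.1 Auxiliary lemmas

Assume (S). In A.1 and A.2, the positive constants $c,C$ depend only on $K$ and $D$. Put
$$n_l=|x_l|,\qquad h(n)=e^{-n/(2K)},\qquad g(z)=\frac z{1-e^{-z}}.$$
The function $g$ is smooth on $[0,\infty)$, and $1\le g(z)\le1+z$.

The right side of (2) is positive as long as all entries are positive. Hence every entry of every token increases and stays at least $1/K$. For $x\ge0$,
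$$\frac{|x|}K\le(Wx)_d\le K|x|,\qquad\tfrac12e^{-K|x|}\le\Delta_d(x)\le e^{-|x|/K},\qquad\frac1K\le\frac{g(a_d\Delta_d(x))}{a_d}\le2K. \tag{4}$$
Define
$$\pi_d(i,l)=\exp\Big(-a_d\sum_{k=i}^l\Delta_d(x_k)\Big),\qquad p_{dlj}=\pi_d(j+1,l)-\pi_d(j,l)>0.$$
These weights telescope:
$$\sum_{j=i}^lp_{dlj}=1-\pi_d(i,l). \tag{5}$$
System (2) reads $\dot x_l=G_lx_l$, where $G_0=0$ and
$$(G_l)_{dd'}=\sum_{j\le l}\pi_d(j+1,l)\,\Delta_d(x_j)\,x_{dj}(Wx_j)_{d'}=\sum_{j\le l}p_{dlj}\frac{g(a_d\Delta_d(x_j))}{a_d}x_{dj}(Wx_j)_{d'}. \tag{6}$$
The $j$-th term is at most $Kn_j^2e^{-n_j/K}\le Ch(n_j)$, and it decreases with $l$. Therefore
$$(G_l)_{dd'}\le(G_b)_{dd'}+C\sum_{b<j\le l}h(n_j)\qquad(0\le b<l). \tag{7}$$

**Lemma A.1.** *We have $\|G_l\|\le C\ln^2(l+1)$, so the solution is global. Moreover, $n_l(t)\ge c\Lambda(t)$ for all $l$, and $n_1(t)\le C\Lambda(t)$.*

*Proof.* Let $R=2K\ln(l+1)$. By (4) and (5), the terms of (6) with $n_j\le R$ sum to at most $2K^2R^2$. Each remaining term is at most $Ch(R)=C/(l+1)$. This proves the first claim.

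Keeping only $j=l$ in (2) gives $\dot n_l\ge ce^{-Kn_l}$, and hence $e^{Kn_l(t)}\ge e+ct$. For the first token we argue as Vo et al. do for $D=1$. We have $\dot n_1\le Kn_1^3e^{-n_1/K}\le Ch(n_1)$, so $e^{n_1(t)/(2K)}\le C(1+t)$. ∎

Let $\Phi_l(t,s)$ be the propagator of the linear equation $\dot v=G_l(t)v$. It is entrywise nonnegative for $t\ge s$.

**Lemma A.2.** *For $v\ge0$ and $t\ge s$,*
$$K^{-2}\frac{n_l(t)}{n_l(s)}|v|\le|\Phi_l(t,s)v|\le K^2\frac{n_l(t)}{n_l(s)}|v|.$$

*Proof.* By (4) and (6), each column of $G_l$ is at most $K^2$ times any other column. The identity
$$\Phi_l(t,s)=I+\int_s^t\Phi_l(t,u)G_l(u)\,du$$
then shows that any two column sums of $\Phi_l(t,s)$ have ratio at most $K^2$. For $v\ne0$, the number $|\Phi_l(t,s)v|/|v|$ is a convex combination of these column sums. So is $n_l(t)/n_l(s)$, by the choice $v=x_l(s)$. ∎

**Lemma A.3.** *There is $t_0=t_0(K,D)$ such that*
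$$\frac{n_l(t)}{\Lambda(t)}\ge c\,\frac{n_l(s)}{\Lambda(s)}\qquad(t\ge s\ge t_0). \tag{8}$$
*For $1\le b<l$ and all $t\ge s\ge0$,*
$$\frac{n_l(t)}{n_b(t)}\le K^2\frac{n_l(s)}{n_b(s)}\exp\Big(C\int_s^t\sum_{b<j\le l}h(n_j(u))\,du\Big). \tag{9}$$

*Proof.* By Lemma A.1 and (7), there is $t_0$ after which all entries of $G_1$ are at most $K^{-4}$. With $q=e^{-a_d\Delta_d(x_l)}$, formulas (4) and (6) give
$$(G_l)_{dd'}\ge q\,(G_{l-1})_{dd'}+(1-q)K^{-4}.$$
By induction on $l$, we have $G_l\ge G_1$ after $t_0$. Variation of constants gives $x_l(t)\ge\Phi_1(t,s)x_l(s)$. Now (8) follows from Lemmas A.1 and A.2.

For (9), write $\dot x_l=G_bx_l+(G_l-G_b)x_l$ and put $H=\sum_{b<j\le l}h(n_j)$. By (7), every entry of $(G_l-G_b)x_l$ is at most $CHn_l$. Variation of constants and Lemma A.2 yield
$$\frac{n_l(t)}{n_b(t)}\le K^2\frac{n_l(s)}{n_b(s)}+C\int_s^tH(u)\frac{n_l(u)}{n_b(u)}\,du.$$
Grönwall's inequality completes the proof. ∎

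We next count small tokens. The number $\mathcal N(R,t)=\#\{j:n_j(t)<R\}$ is nondecreasing in $R$ and nonincreasing in $t$.

**Lemma A.4.** *Let $0<R<R'$, $0<\eta<1$, $\rho>0$ and $Q\in\mathbb N$. Suppose that the following hold at all times.*

- *If $n_j\ge R$ for $i\le j\le l$, and $\pi_d(i,l)\le\eta$ for all $d$, then $\dot n_l\ge\rho n_l$.*
- *If $x\ge0$ and $|x|\le R'$, then $Qa_d\Delta_d(x)\ge\ln(1/\eta)$ for all $d$.*

*Then, whenever $s'-s\ge\rho^{-1}\ln(R'/R)$,*
$$\mathcal N(R',s')+1\le Q\,\big(\mathcal N(R,s)+1\big).$$

*Proof.* Put $n=\mathcal N(R,s)$. Deleting the indices with $n_j(s)<R$ leaves at most $n+1$ intervals of consecutive indices.

Suppose that one of these intervals, starting at $i$, contains at least $Q$ indices with $n_j(s')<R'$. Let $l$ be the last such index in it. Since tokens increase, throughout $[s,s']$ we have $n_j\ge R$ for $i\le j\le l$, and $\pi_d(i,l)\le\eta$ for all $d$. Hence $n_l(s')\ge Re^{\rho(s'-s)}\ge R'$, a contradiction.

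Thus $\mathcal N(R',s')\le n+(n+1)(Q-1)$. ∎

**Lemma A.5.** *There is $C_1=C_1(K)$ such that $\mathcal N(R,4K^4)\le e^{C_1R}$ for all $R>0$.*

*Proof.* By (4)–(6), Lemma A.4 applies with
$$R'=2R,\qquad\eta=\tfrac12,\qquad\rho=\frac R{2K^3},\qquad Q=\lceil2Ke^{2KR}\rceil,\qquad s'-s=\frac{2K^3}R.$$
Start from $\mathcal N(1/K,0)=0$ and iterate along $R_k=2^k/K$. The total time is at most $4K^4$, so
$$\ln\big(\mathcal N(R_k,4K^4)+1\big)\le\sum_{i<k}\big(2^{i+1}+\ln(3K)\big)\le C2^k.$$
Monotonicity in $R$ gives the claim. ∎

### A.2 Logarithmic growth: proof of Theorem 4.1

Let $t_1=\max(t_0,4K^4)$ and $\nu_j=n_j(t_1)$. By (8), there is $\gamma=\gamma(K,D)>0$ such that
$$n_j(t)\ge2K\gamma\nu_j\Lambda(t),\qquad h(n_j(t))\le(e+t)^{-\gamma\nu_j}\qquad(t\ge t_1). \tag{10}$$
Choose $t_*\ge t_1$ with $\gamma\Lambda(t_*)\ge2(C_1+1)$. Part 3 follows from (10) and Lemma A.5. The lower bound of part 2 is (8).

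Call an index $j$ *exceptional* if $j=1$ or $\gamma\nu_j<2$. There are at most $1+e^{2C_1/\gamma}$ exceptional indices. For any other index, (10) gives
$$\int_{t_*}^\infty h(n_j)\,dt\le(e+t_*)^{-\gamma\nu_j/2}\le e^{-(C_1+1)\nu_j}.$$
Grouping indices by the integer part of $\nu_j$, we obtain
$$\sum_{j\text{ not exceptional}}\int_{t_*}^\infty h(n_j)\,dt\le\sum_{k\ge0}e^{C_1(k+1)}e^{-(C_1+1)k}\le C. \tag{11}$$

Let $U_l\in[1,\infty]$ be the least constant such that $n_l(t)/\Lambda(t)\le U_l\,n_l(s)/\Lambda(s)$ for all $t\ge s\ge t_*$. Lemma A.1 gives $U_1\le C$. For $l\ge2$, let $b$ be the largest exceptional index below $l$. We claim that $U_l\le CU_b$.

Fix $t\ge s\ge t_*$. If $n_l(t)\le4K\Lambda(t)$, the required inequality follows from $n_l(s)\ge c\Lambda(s)$. Otherwise, let $s'\in[s,t]$ be the least time such that $n_l\ge4K\Lambda$ on $[s',t]$. Then
$$\frac{n_l(s')}{\Lambda(s')}\le\max\Big(4K,\frac{n_l(s)}{\Lambda(s)}\Big)\le C\frac{n_l(s)}{\Lambda(s)}.$$
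On $[s',t]$ we have $h(n_l(u))\le(e+u)^{-2}$, and no index strictly between $b$ and $l$ is exceptional. By (9) and (11),
$$n_l(t)\le Cn_l(s')\frac{n_b(t)}{n_b(s')}\le CU_b\,n_l(s')\frac{\Lambda(t)}{\Lambda(s')}.$$
This proves the claim. Iterating it reaches the index $1$ in at most $1+e^{2C_1/\gamma}$ steps. Thus $U_l\le C$, which completes part 2.

By Lemma A.1, $n_l(t)\le DK\exp(Ct_*\ln^2(l+1))$ for $t\le t_*$. Together with part 2 and the lower bound in Lemma A.1, this gives part 1. Finally,
$$P_{dlj}\le Kn_ln_je^{-n_j/K}\le Cn_lh(n_j)\le Cn_l(e+t)^{-c},$$
so part 4 follows from part 1. ∎

### A.3 The backward front: proof of Theorem 4.2

The weights are now shared. Choose $K$ so that (S) holds for all prompts with entries in $[m,M]$. Define
$$F_d(u,v)=a_d^{-1}g(a_d\Delta_d(v))\,v_d\,u^\top Wv.$$
Then $\dot x_{dl}=\sum_{j\le l}p_{dlj}F_d(x_l,x_j)$. Since $|v|\,|\nabla\Delta_d(v)|\le C|v|e^{-|v|/K}\le C$ for $v\ge0$, we have
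$$|\nabla F_d(u,v)|\le C(|u|+|v|)^2\qquad(u,v\ge0). \tag{12}$$

Let $Y$ solve $\dot Y=F(Y,Y)$ with $Y(0)=(m,\dots,m)$. Its entries increase, and
$$K^{-2}|Y|^3\le\frac d{ds}|Y|\le2K^2|Y|^3. \tag{13}$$
Hence $Y$ blows up at a finite time $T_0$. Let $\Theta\in(0,T_0)$ be the time at which its largest entry reaches $M$. We use the prompt
$$x_j(0)=Y(j\Theta/L),\qquad\text{and write}\quad s_j(t)=t+j\Theta/L. \tag{14}$$

Fix $0<\varepsilon<1/3$ and put $\lambda=\ln L$. Constants may now depend on $m$, $M$ and $\varepsilon$, and $o(1)$ refers to $L\to\infty$. The function $Z(s)=\max_d|(S_\Delta Y(s))_d|$ is strictly increasing and lies between $|Y(s)|/K$ and $K|Y(s)|$. For large $L$, define $\sigma_2<\sigma_1<T_0$ by
$$Z(\sigma_1)=(1-\varepsilon)\lambda,\qquad Z(\sigma_2)=(1-2\varepsilon)\lambda.$$
On $[0,\sigma_1]$ we have $|Y|\le K\lambda$ and $|\dot Y|\le C\lambda^3$. Therefore
$$\sigma_1-\sigma_2\ge c\lambda^{-2},\qquad\sigma_2\to T_0. \tag{15}$$
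Also,
$$\Delta_d(x)\ge cL^{\varepsilon-1}\quad\text{if }x\ge0\text{ and }|x-Y(s)|\le1\text{ for some }s\le\sigma_1. \tag{16}$$

**Lemma A.6.** *We have $|x_j(t)-Y(s_j(t))|=o(1)$, uniformly over $2\varepsilon L\le j\le L$ and $t\ge0$ with $s_j(t)\le\sigma_1$.*

*Proof.* Put $w=\lceil L^{1-\varepsilon/2}\rceil$ and $V=\varepsilon L/T_0$. For large $L$, the compact set
$$\Omega=\{(j,t):\ t\ge0,\ \ w+Vt\le j\le L,\ \ s_j(t)\le\sigma_1\}$$
contains all the pairs in the statement. Let
$$E_j(t)=|x_j(t)-Y(s_j(t))|,\qquad\zeta(s)=L^{-\varepsilon/4}\big(|Y(s)|/|Y(0)|\big)^\Gamma,$$
where $\Gamma>0$ will be chosen independently of $L$. On $[0,\sigma_1]$, the function $\zeta$ is increasing, at least $L^{-\varepsilon/4}$, and uniformly $o(1)$. It suffices to show that $E_j(t)<\zeta(s_j(t))$ on $\Omega$.

Suppose not, and choose a violating pair $(j,t)$ with $t$ minimal. Since all errors vanish initially, $t>0$. By continuity, $E_j(t)=\zeta(s_j(t))$, and the non-strict inequality holds on $\Omega$ up to time $t$. Write $Y$ and $\zeta$ for their values at $s_j(t)$.

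*The last $w$ tokens up to $j$ are close to $Y$.* Let $j-w<i\le j$ and $t'=\max(0,t-w/V)$. Either $t'=0$, or $w+Vt'=Vt\le j-w<i$ and so $(i,t')\in\Omega$. In both cases $E_i(t')\le\zeta$, and in particular $n_i(t')\le C\lambda$.

Both $t-t'$ and $s_j(t)-s_i(t')$ lie in $[0,CL^{-\varepsilon/2}]$. The bounds $\|G_i\|\le C\lambda^2$ and $|\dot Y|\le C\lambda^3$ therefore give
$$|x_i(t)-x_i(t')|+|Y-Y(s_i(t'))|\le C\lambda^3L^{-\varepsilon/2}.$$
For large $L$ it follows that
$$|x_i(t)-Y|\le2\zeta\qquad(j-w<i\le j). \tag{17}$$

*Earlier tokens have negligible influence.* By (16) and (17),
$$\pi_d:=\pi_d(j-w+1,j)\le\exp(-cL^{\varepsilon/2}).$$
Using (5), at time $t$ we have
$$\dot x_{dj}-F_d(Y,Y)=\sum_{j-w<i\le j}p_{dji}\big(F_d(x_j,x_i)-F_d(Y,Y)\big)+\pi_d\big((G_{j-w}x_j)_d-F_d(Y,Y)\big).$$
The last term is $O(\lambda^3\pi_d)=o(\zeta)$. By (12) and (17), for large $L$,
$$|\dot x_j-\dot Y|\le C_2|Y|^2\zeta,$$
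where $C_2$ does not depend on $\Gamma$.

On the other hand, (13) gives $\dot\zeta\ge\Gamma K^{-2}|Y|^2\zeta$. Take $\Gamma=2K^2C_2$. Then $E_j(u)>\zeta(s_j(u))$ for $u$ slightly smaller than $t$. Since $(j,u)\in\Omega$, this contradicts the minimality of $t$. ∎

**Lemma A.7.** *Put $Y^*=Y(\sigma_2)$. Uniformly for $T_0-\Theta\le t\le T_0-3\varepsilon\Theta$,*
$$\frac{\dot n_L}{n_L}\ge(1-o(1))\,\min_{d'}(WY^*)_{d'}\sum_d\frac{Y_d^*}{a_d}.$$

*Proof.* Let $I$ be the set of integers $j$ with $\sigma_2\le s_j(t)\le\sigma_1$. By (15) and the range of $t$, for large $L$ we have $I\subset[2\varepsilon L,L]$ and $\#I\ge cL/\lambda^2$. Put $i=\min I$. Lemma A.6 and (16) give
$$\pi_d(i,L)\le\exp(-cL^\varepsilon/\lambda^2)=o(1).$$
For $i\le j\le L$, the time $t'=\sigma_2-j\Theta/L$ lies in $[0,t]$. Entries increase and $Y^*_d\ge m$, so Lemma A.6 gives
$$x_j(t)\ge x_j(t')\ge(1-o(1))Y^*.$$
By (5), (6) and $g\ge1$, we conclude that $(G_L)_{dd'}\ge(1-o(1))Y_d^*(WY^*)_{d'}/a_d$. Insert this into $\dot n_L=\sum_{d,d'}(G_L)_{dd'}x_{d'L}$. ∎

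*Proof of Theorem 4.2.* The upper bound is Theorem 4.1. For the lower bound take $\varepsilon=1/6$. Since $|Y^*|\ge c\lambda$, Lemma A.7 gives $\dot n_L/n_L\ge c\lambda^2$ on an interval of length $\Theta/2$. Hence $n_L(T_0)\ge me^{c\lambda^2}$. Monotonicity of $n_L$ covers $T_0\le t\le\max(T_0,t_*)$, and Theorem 4.1(2) covers all later times. ∎

### A.4 Exact constants for one channel

Consider (3) and put $f(y)=y^2\delta(y)$. Then $f\le1$ and $\phi(y)=y^2g(a\delta(y))/a$. Consequently,
$$\frac{y^2}a\le\phi(y)\le\frac{y^2}a+1,\qquad r_l=\sum_{j\le l}p_{lj}\phi(x_j),\qquad p_{lj}\phi(x_j)\le f(x_j). \tag{18}$$

*Proof of Theorem 4.3.* By Theorem 4.1, all tokens have order $\ln t$. L'Hôpital's rule gives
$$t=\int_{x_1(0)}^{x_1(t)}\frac{dy}{y^3\delta(y)}\sim\frac{e^{x_1(t)}}{x_1(t)^3}.$$
Hence $x_1=\ln t+3\ln\ln t+o(1)$.

By (18), every $r_l$ tends to zero. Since $1-e^{-a\delta}\le a\delta$, equation (3) gives $r_l-r_{l-1}=(1+o(1))f(x_l)$. For $l\ge2$ it follows that
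$$\frac d{dt}\ln\frac{x_l}{x_1}=(1+o(1))\sum_{j=2}^lf(x_j). \tag{19}$$
The ratio $x_l/x_1$ is bounded and eventually strictly increasing. It therefore has a limit $c_l\in(0,\infty)$, and $f(x_l)$ is integrable in $t$.

If $c_l\le1$, then eventually $x_l\le x_1$. As $f$ decreases at large arguments, this gives $f(x_l)\ge f(x_1)=\dot x_1/x_1$, which is not integrable. Thus $c_l>1$.

Now $f(x_j)=t^{-c_j+o(1)}$. Integrating (19) over $[t,\infty)$ gives $x_l/x_1=c_l+O(t^{-\theta})$ for some $\theta>0$, so $x_l=c_lx_1+o(1)$. Finally, $P_{lj}\sim x_lx_je^{-x_j}$, and substitution gives the stated formula. ∎

*Proof of Theorem 4.4.*

*Monotonicity of $\phi$.* We have
$$0\le(\ln g)'(z)=\frac1z-\frac1{e^z-1}\le\min\Big(\frac1z,\frac12\Big),\qquad|\delta'(y)|=\frac1{1+e^y}\le\delta(y).$$
Hence
$$(\ln\phi)'(y)\ge\frac2y-\min\Big(1,\frac a{2(1+e^y)}\Big).$$
This is nonnegative if $y\le2$ or $a\le4(1+e^y)/y$. For $y\ge2$, the last expression is at least $2(1+e^2)>16$, and it tends to infinity. This proves both sufficient conditions.

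*Lower bound.* In A.3, the equation for $Y$ is now $\dot Y=Y\phi(Y)$. Thus $T_0=T(m)$, $T_0-\Theta=T(M)$ and $Y^*=(1-2\varepsilon)\ln L$. For the prompt (14), Lemma A.7 gives, uniformly in $t$,
$$\ln x_L(t)\ge\ln m+(1-o(1))(1-2\varepsilon)^2\big(\beta(t)-3\varepsilon\Theta\big)_+\frac{\ln^2L}a.$$
Use this for $t\le\max(T(m),t_*)$, where $\Lambda$ is bounded, and use Theorem 4.1(2) afterwards. Since $\varepsilon$ is arbitrary, the lower bound follows. Monotonicity of $\phi$ was not used.

*Upper bound.* Fix $0<\varepsilon<T(M)$. All constants below are independent of $L$ and of the prompt in $[m,M]^L$.

**Step 1: early times.** The function $\bar x=\max_lx_l$ is locally Lipschitz. By (18) and monotonicity of $\phi$, it satisfies $\dot{\bar x}\le\bar x\phi(\bar x)$ almost everywhere. Hence $T(\bar x(t))\ge T(M)-t$. Since $T(y)\to0$ as $y\to\infty$, all tokens are at most $C_\varepsilon$ up to time $T(M)-\varepsilon$.

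**Step 2: a bound at all times.** Split the sum in (18) according to whether $x_j\le R$, where $R=\ln L+2\ln\ln L$. This gives
$$r_L\le R^2/a+1+LR^2e^{-R}=(1+o(1))\ln^2L/a.$$

**Step 3: a sharper count.** For $m\le R<R'$, Lemma A.4 applies with $\rho=(1-\eta)\phi(R)$ and some $Q\le C_\eta e^{R'}$.

For any $B>m$ we have $\int_m^Bdu/(u\phi(u))<T(m)$. We can therefore choose $\eta>0$ and a partition $m=R_0<\dots<R_k=B$ such that
$$\sum_{i<k}\frac{\ln(R_{i+1}/R_i)}{(1-\eta)\phi(R_i)}\le T(m).$$
Iterating Lemma A.4 from $\mathcal N(m,0)=0$ gives $\mathcal N(B,T(m))\le C_B$.

Now fix $B\ge\max(2,m,4a/\varepsilon)$. Given $R>B^2$, choose $u_0\in(B,B^2]$ and $k\ge1$ so that the sequence $u_{i+1}=u_i^2$ has $u_k=R$. With $\eta=1/2$, the step from $u_i$ to $u_{i+1}$ takes time $2\ln u_i/\phi(u_i)\le2a/u_i$. Since $u_{i+1}\ge2u_i$, these times sum to at most $\varepsilon$. For the same reason, $u_1+\dots+u_k\le R+2\sqrt R$ and $k\le\sqrt R$. Starting from $\mathcal N(u_0,T(m))\le C_{B^2}$, we obtain
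$$\mathcal N(R,T(m)+\varepsilon)\le C_\varepsilon e^{R+C\sqrt R}. \tag{20}$$
For $R\le B^2$ this follows directly from the bound $C_{B^2}$.

**Step 4: late times.** For $l\ge2$, equation (3) expresses $r_l$ as a convex combination of $r_{l-1}$ and $\phi(x_l)$. Thus $r_l\ge\min(r_1,\phi(m))$. On $[0,T(m)+2\varepsilon]$ the first token stays in a fixed compact subset of $(0,\infty)$, so this minimum has a positive lower bound. Hence there is $q=q_\varepsilon>1$ with
$$x_j(t)\ge q^2x_j(T(m)+\varepsilon)\qquad\text{for all }j\text{ and all }t\ge T(m)+2\varepsilon.$$
Since $f(y)\le C_\varepsilon e^{-y/q}$, estimates (18) and (20) give, for these $t$,
$$r_L(t)\le\sum_jf(x_j(t))\le C_\varepsilon\sum_{k\ge0}\mathcal N(k+1,T(m)+\varepsilon)\,e^{-qk}\le C_\varepsilon.$$

**Step 5: conclusion.** Use Step 1 up to $T(M)-\varepsilon$, Step 2 up to $T(m)+2\varepsilon$, and Step 4 afterwards. For $t\le t_*$ this yields
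$$\ln x_L(t)\le C_\varepsilon+(1+o(1))\big(\beta(t)+3\varepsilon\big)\ln^2L/a.$$
Since $\beta$ is nondecreasing, Theorem 4.1(2) gives the same bound for $\ln(x_L(t)/\Lambda(t))$ at all $t\ge0$. As $\varepsilon$ is arbitrary, the uniform limit follows.

Finally, $c_L=\lim_{t\to\infty}x_L(t)/\Lambda(t)$, and the prompt (14) does not depend on $t$. Both bounds therefore pass to $\sup c_L$, with $\kappa=(T(m)-T(M))/a$. ∎

### A.5 The other scenarios: proof of Proposition 4.5

For any shared one-channel weights,
$$\dot x_l=r_lx_l,\qquad r_l=\mu x_l^2\Delta(x_l)+e^{-a\Delta(x_l)}r_{l-1},\qquad r_0=0. \tag{21}$$
In particular, tokens keep their signs, and every $r_l$ with $l\ge1$ has the sign of $\mu$.

*Part 1.* Each $|x_l|$ decreases, so $\Delta(x_l)$ is bounded below. Hence $\frac d{dt}|x_l|\le-c|x_l|^3$ and $x_l\to0$, as in Vo et al. Put $z_l=x_l^{-2}$ and $b=2|\mu|\ln2$. Then $\dot z_1\to b$, so $z_1/t\to b$ and $t\dot z_1/z_1\to1$.

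For $l\ge2$, (21) gives
$$\dot z_l=2|\mu|\Delta(x_l)+e^{-a\Delta(x_l)}\frac{\dot z_{l-1}}{z_{l-1}}z_l.$$
Assume inductively that $t\dot z_{l-1}/z_{l-1}\to1$. Then $v=z_l/t$ satisfies
$$t\dot v=b+o(1)-\big(1-2^{-a}+o(1)\big)v.$$
Comparison with constant-coefficient equations in the variable $\ln t$ gives $v\to b/(1-2^{-a})$. It follows that $t\dot v\to0$ and $t\dot z_l/z_l\to1$, which closes the induction.

*Part 2.* A token with $S_\Delta x_l>0$ satisfies $\frac d{dt}|x_l|\ge\mu(\ln2)|x_l|^3$, so $T_{\max}<\infty$. All $|x_l|$ increase, and $r_{k-1}$ is bounded by the choice of $k$.

If $S_\Delta x_k<0$, then $x_k^2\Delta(x_k)$ and hence $r_k$ would be bounded, contrary to the unboundedness of $x_k$. Therefore $\Delta(x_k)\sim|S_\Delta x_k|$, and
$$\frac d{dt}|x_k|^{-3}=-3r_k|x_k|^{-3}\to-3\mu|S_\Delta|.$$
Integration up to $T_{\max}$ gives the rate of $x_k$, and with it the rate of $P_{kk}=\mu x_k^2\Delta(x_k)$. For $j<k$,
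$$|P_{kj}|\le C|x_k|e^{-a\Delta(x_k)}\to0.$$

Finally, suppose that $x_{l-1}$ is unbounded and $x_l$ is bounded. Then (21) gives $r_l\ge cr_{l-1}$, so $\int_0^{T_{\max}}r_l\,dt=\infty$, a contradiction. By induction, $|x_l|\to\infty$ for every $l\ge k$. ∎
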